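# Damped ε-Subgradient Projection Algorithms with Paths of Finite Length

Claude

*Autonomous unpublished manuscript*

The maximum of finitely many continuously differentiable pseudoconvex functions is to be minimized over a polyhedron in $\mathbb R^d$. For a coercive objective, Sreedharan proved that his ε-subgradient projection algorithm clusters only at minimizers. We bound and damp its steps and change the test by which ε is accepted. Without coercivity, strict pseudoconvexity or Lipschitz gradients, the values then tend to the infimum. If a minimizer exists, the whole sequence converges to one, and its length obeys a bound whose constant depends only on $d$ and the damping. The original test also gives finite length if the gradients are bounded and Lipschitz on the initial sublevel set and the maximands are convex or suitably scaled. An example shows that the original test cannot be kept in general.

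## 1. Introduction

Sreedharan [14] gave a feasible direction algorithm for minimizing a maximum $f$ of $C^1$ pseudoconvex functions under linear constraints. His main result [14, Theorem 7.11] says that, for coercive $f$, all cluster points are optimal. Convergence of the whole sequence follows when the maximands are strictly pseudoconvex. It fails in general: the algorithm includes steepest descent with exact line search, for which Bolte and Pauwels [4] constructed a smooth convex counterexample.

Convergence without coercivity is known for other methods. Kiwiel and Murty [9] and Wang and Xiu [16] proved it for gradient methods with Armijo steps and one smooth pseudoconvex function. Kiwiel proved it for a bundle method in the convex case [7], and for a quasiconvex subgradient method with prescribed steps [8]. These results do not make the step lengths summable.

Summability has been obtained in two ways. One uses a Kurdyka–Łojasiewicz inequality [1], which even convex functions can violate [3]. The other uses self-contracted curves [5, 11]. It covers the proximal algorithm and, as Böhm and Daniilidis [2] showed, proximal gradient methods for convex problems whose smooth part has a Lipschitz gradient.

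We prove summability for the entire class of problems in [14], with coercivity replaced by the existence of a minimizer. Some change in the algorithm is unavoidable, and we study two versions.

* Algorithm A keeps Sreedharan's directions and his rule for ε. It searches over a segment of bounded length and moves only part of the way to the point found. It has finite length under a Lipschitz-type hypothesis (H), stated in Section 2 (Theorem 7.6).
* Algorithm B also changes the rule for ε. It needs no additional hypothesis, and its length satisfies a bound whose constant is independent of the maximands, the constraints and their numbers. This is our main result, Theorem 7.5.

Section 8 shows that Algorithm A can fail to converge for three $C^1$ pseudoconvex maximands on a cube.

The proofs rest on a geometric estimate, Theorem 5.3. The averaging over directions in its proof goes back to Manselli and Pucci [11], and the induction on dimension is in the spirit of Stepanov and Teplitskaya [15]. Unlike the curves in those papers, our sequences need not be self-contracted.

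## 2. Problem

As in [14], inner products are written by juxtaposition and $|\cdot|$ is the Euclidean norm. Let

$$X=\{x\in\mathbb R^d\mid a_ix\le b_i,\ i=1,\dots,m\}$$

be nonempty. Let $f_1,\dots,f_r$ be $C^1$ near $X$ and pseudoconvex on $X$, that is,

$$x,y\in X,\quad f_j(y)<f_j(x)\ \Longrightarrow\ \nabla f_j(x)(y-x)<0. \tag{2.1}$$

Problem (P) is to minimize $f=\max_jf_j$ on $X$. We write $f^*\ge-\infty$ for the infimum and $X^*$ for the set of minimizers, which may be empty.

Pseudoconvex functions are quasiconvex [10, Chapter 9]. Hence the sublevel sets of $f$ in $X$ are closed and convex, and

$$x,y\in X,\quad f_j(y)\le f_j(x)\ \Longrightarrow\ \nabla f_j(x)(y-x)\le0. \tag{2.2}$$

The following hypothesis is used only for Algorithm A. Here $x_0$ is the starting point.

**(H)** On $S_0=\{x\in X\mid f(x)\le f(x_0)\}$ every $\nabla f_j$ is bounded and is Lipschitz with constant $L>0$. Moreover, either

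(a) $L\le1/2$, or

(b) there is $\Gamma\ge0$ such that $\nabla f_j(x)(y-x)\le\Gamma\max\{0,f_j(y)-f_j(x)\}$ for all $j$ and all $x,y\in S_0$.

For example, let $f$ be coercive and the $f_j$ of class $C^2$. Then (a) holds after all $f_j$ are multiplied by one small positive constant. No scaling is needed if each $f_j$ has the form $p/q$, with $p$ convex and $q$ affine and positive on $X$; this includes convex $f_j$. Indeed, (b) then follows from

$$\nabla f_j(x)(y-x)\le\frac{q(y)}{q(x)}\bigl(f_j(y)-f_j(x)\bigr). \tag{2.3}$$

## 3. Notation

For $x\in X$ and $\varepsilon\ge0$ put

$$I_\varepsilon(x)=\{i\mid b_i-a_ix\le\varepsilon\},\qquad J_\varepsilon(x)=\{j\mid f(x)-f_j(x)\le\varepsilon\}.$$

Let $y_\varepsilon(x)$ be the point of least norm in

$$\operatorname{conv}\{\nabla f_j(x)\mid j\in J_\varepsilon(x)\}+\operatorname{cone}\{a_i\mid i\in I_\varepsilon(x)\}.$$

The quadratic program that computes $s=y_\varepsilon(x)$ supplies a representation

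$$s=g+v,\qquad g=\sum_{j\in J_\varepsilon(x)}\mu_j\nabla f_j(x),\qquad v=\sum_{i\in I_\varepsilon(x)}\lambda_ia_i,$$

with $\lambda_i,\mu_j\ge0$ and $\sum\mu_j=1$. Any such representation may be used. Since $s$ has least norm,

$$a_is\ge0\ \ (i\in I_\varepsilon(x)),\qquad \nabla f_j(x)s\ge|s|^2\ \ (j\in J_\varepsilon(x)),\qquad |v|\le2|g|. \tag{3.1}$$

Define the weighted slack

$$E=\sum_{i\in I_\varepsilon(x)}\lambda_i(b_i-a_ix)\ge0.$$

Then $v(y-x)\le E$ for $y\in X$, so (2.2) gives

$$y\in X,\quad f(y)\le f(x)-\varepsilon\ \Longrightarrow\ g(y-x)\le0\ \text{ and }\ s(y-x)\le E. \tag{3.2}$$

Let $\nu_\varepsilon(x)$ be the least of the numbers $1$, $b_i-a_ix$ for $i\notin I_\varepsilon(x)$, and $f(x)-f_j(x)$ for $j\notin J_\varepsilon(x)$. It is positive and at least $\min\{1,\varepsilon\}$.

We shall use [14, Theorem 5.9], which needs no coercivity: $x\in X^*$ iff $y_0(x)=0$.

## 4. Algorithms

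Fix $\bar\varepsilon>0$, $\rho>0$ and $0<\theta_1\le\theta_2<1$.

**4.1. Damped moves.** Let $s=y_\varepsilon(x)\ne0$ and $u=s/|s|$. Choose a minimizer $w=x-t^*u$ of $f$ on the segment $X\cap\{x-tu\mid0\le t\le\rho\}$. A *damped move* from $x$ leads to any point

$$x^+=x+\theta(w-x),\qquad\theta_1\le\theta\le\theta_2.$$

By quasiconvexity,

$$t\mapsto f(x-tu)\ \text{ is nonincreasing on }[0,t^*]. \tag{4.1.1}$$

**4.2 Algorithm A**

*Step 0.* Choose $x_0\in X$. Put $k=0$ and $\varepsilon=\bar\varepsilon$.

*Step 1.* If $y_0(x_k)=0$, STOP.

*Step 2.* While $|y_\varepsilon(x_k)|^2\le\varepsilon$, halve $\varepsilon$.

*Step 3.* Obtain $x_{k+1}$ by a damped move with $s=y_\varepsilon(x_k)$. Increase $k$ by 1 and GO TO Step 1.

**4.3 Algorithm B**

*Step 0.* Choose $x_0\in X$ and put $k=0$.

*Step 1.* If $y_0(x_k)=0$, STOP. Otherwise put $\varepsilon=\bar\varepsilon$.

*Step 2.* Compute $s=y_\varepsilon(x_k)$ and $E$. If $s=0$, GO TO Step 4. Otherwise obtain a trial point $x^+$ by a damped move.

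*Step 3.* If

$$f(x_k)-f(x^+)\ge\varepsilon+E/|s|, \tag{4.3.1}$$

put $x_{k+1}=x^+$, increase $k$ by 1 and GO TO Step 1.

*Step 4.* Halve $\varepsilon$ and GO TO Step 2.

**4.4.** If $f$ is coercive and $\rho\ge\operatorname{diam}S_0$, the bound $\rho$ has no effect. Algorithm A then differs from the algorithm of [14] only by the factor $\theta$. Such factors were studied for steepest descent on quadratics by Raydan and Svaiter [13]. Comparing ε with the decrease achieved is a device of Polak's algorithm models [12]. The quantity $E$ is analogous to the aggregate linearization error in [7].

**4.5.** The point $w$ need not be computed exactly. If $t'\le t^*\le(\theta_2/\theta_1)t'$ is known, a step of length $\theta_2t'$ is a damped move. Also, the pair $(I_\varepsilon(x_k),J_\varepsilon(x_k))$ takes at most $m+r$ values as ε varies. An iteration of Algorithm B therefore requires at most $m+r$ projections and line searches.

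**4.6.** In both algorithms, $\varepsilon_k,s_k,g_k,v_k,u_k,w_k,E_k$ denote the quantities that produce $x_{k+1}$. We also put

$$\delta_k=|x_{k+1}-x_k|,\qquad\Delta_k=f(x_k)-f(x_{k+1}),\qquad S_k=\{y\in X\mid f(y)\le f(x_k)\}.$$

## 5. Length Estimates

This section is purely geometric, and its notation is independent of the preceding sections.

**5.1 DEFINITION.** Let $0<c\le1/2$ and let $\tau\ge1$ be an integer. A *chain* with constant $c$ and lag $\tau$ is a finite or infinite sequence of *links*. Link $k$ leads from $x_k$ to $x_{k+1}$ in $\mathbb R^d$. It has two *marked points* $x_k$ and $w_k$, a *size* $t_k>0$, an *error* $e_k\ge0$, and an affine function $\ell_k$ whose gradient $u_k$ is a unit vector. We require the following.

1. $|x_{k+1}-x_k|\le t_k$ and $|w_k-x_k|\le t_k$.
2. $\ell_k\le0$ at the marked points of all links $l\ge k+\tau$.
3. Each link is of one of two kinds. A *cut link* satisfies
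$$\ell_k(w_k)\ge ct_k-e_k.$$
A *damped link* satisfies, for some $\theta\in[c,1-c]$ depending on $k$,
$$x_{k+1}=x_k+\theta(w_k-x_k),\qquad u_k(x_k-w_k)\ge ct_k,\qquad\ell_k(x_k)\ge-e_k.$$

The chain is *exact* if all errors vanish.

For a finite interval $W$ of links, put $T(W)=\sum_{k\in W}t_k$. Let $D(W)$ be the largest of $0$ and the numbers $\ell_l(z)$, where $l\in W$ and $z$ is a marked point of a link in $W$. Enlarging $W$ does not decrease $D(W)$.

Any two marked points of $W$ are within $2T(W)$ of each other. In an exact chain, each $\ell_l$ is nonnegative at one of its own marked points. So in an exact chain, for $l\in W$ and any marked point $z$ of $W$,

$$\ell_l(z)\ge-2T(W),\qquad\text{and}\qquad t_l\le D(W)/c\ \text{ if }l\text{ is a cut link}. \tag{5.1.1}$$

**5.2 LEMMA.** *For $0\le j\le d$ there are $\lambda_j\in(0,1/2]$, $\Lambda_j$ and $N_j$, depending only on $j,c,\tau$, with the following property. Let $W$ be a finite interval of an exact chain, and suppose that all $u_k$, $k\in W$, lie within $\lambda_j$ of one $j$-dimensional subspace $V$. Then, after at most $N_j$ damped links are omitted, the remaining sizes in $W$ have sum at most $\Lambda_jD(W)$.*

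*Proof.* For $j=0$ take $\lambda_0=1/2$, $\Lambda_0=1$ and $N_0=0$; the hypothesis forces $W$ to be empty. Let $j\ge1$, assume the lemma for $j-1$, and put

$$\mu=\lambda_{j-1},\qquad N=N_{j-1}+1,\qquad\Lambda=\Lambda_{j-1}+1/c.$$

The number $\lambda=\lambda_j\le\mu c/8$ will be fixed last. No other constant below depends on it. Let $P$ be the orthogonal projection onto $V$.

*Division into blocks.* Call an interval *flat* if its vectors $u_k$ lie within $\mu$ of one $(j-1)$-dimensional subspace. Remove from $W$, repeatedly, the shortest initial interval that is not flat. This divides $W$ into nonflat blocks $B_1,\dots,B_q$, followed by a flat and possibly empty block $B_{q+1}$.

A nonflat block becomes flat when its last link is deleted. By the induction hypothesis and (5.1.1), each $B_p$ therefore contains a set $F_p$ of at most $N$ damped links such that

$$\sum_{k\in B_p\setminus F_p}t_k\le\Lambda D(B_p). \tag{5.2.1}$$

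Let $p\le q$ and let $v\in V$ be a unit vector. Some $u_l$, $l\in B_p$, is farther than $\mu$ from $V\cap v^\perp$. That distance is at most $\lambda+|u_lv|$, so

$$|u_lv|\ge\mu/2\quad\text{for some }l\in B_p. \tag{5.2.2}$$

*Estimate for one block.* For $p\le q-1$ put $T_p=T(B_p)$ and $D_p=D(B_p\cup B_{p+1})$. We claim that

$$T_p\le AD_p \tag{5.2.3}$$

for some $A\ge1$ depending only on $j,c,\tau$.

Take $k\in F_p$ and put $h=x_k-w_k$. Since $u_kh\ge ct_k$ and $|h|\le t_k$, we have $|Ph|\ge(c-\lambda)t_k\ge ct_k/2$. By (5.2.2) there is $l\in B_{p+1}$ with

$$|u_lh|\ge|u_lPh|-\lambda t_k\ge\mu ct_k/8.$$

The affine function $\psi=D_p-\ell_l$ is nonnegative at all marked points of $B_p\cup B_{p+1}$. Hence every damped link $i$ of these two blocks satisfies

$$\psi(x_{i+1})\ge c\max\{\psi(x_i),\psi(w_i)\}.$$

In particular $\psi(x_{k+1})\ge c|\psi(x_k)-\psi(w_k)|=c|u_lh|$.

Now follow the chain from $x_{k+1}$ to $x_l$. Use $\psi(x_{i+1})\ge c\psi(x_i)$ if $i\in F_p\cup F_{p+1}$, and $\psi(x_{i+1})\ge\psi(x_i)-t_i$ otherwise. With (5.2.1) this gives

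$$\psi(x_l)\ge c^{2N}|u_lh|-2\Lambda D_p.$$

On the other hand, $\ell_l(x_l)\ge0$ if link $l$ is damped, and $\ell_l(x_l)\ge-t_l\ge-D_p/c$ if it is a cut link. So $\psi(x_l)\le(1+1/c)D_p$, and

$$t_k\le\frac{8(1+1/c+2\Lambda)}{\mu c^{2N+1}}\,D_p.$$

Summing over $k\in F_p$ and adding (5.2.1) proves (5.2.3).

*Selection of blocks.* Put $T=T_1+\dots+T_{q-1}$, with $T=0$ if $q\le1$. We shall bound $T$ by a multiple of $D(W)$, and may suppose that $T>4AD(W)$.

Call $p\le q-2$ *good* if $T_{p+1}\le2T_p$. The other indices $p\le q-2$ contribute at most $T/2$ to $T$. Also $T_{q-1}\le AD(W)<T/4$. So the good indices contribute at least $T/4$. Choose a set $\mathcal P$ of good indices, all congruent modulo $\tau+1$, such that

$$\sum_{p\in\mathcal P}T_p\ge\frac{T}{4(\tau+1)}.$$

Fix $p\in\mathcal P$. By (5.2.3), the interval $B_p\cup B_{p+1}$ has a link $l_0$ and a marked point $z_p$ with $\ell_{l_0}(z_p)\ge T_p/A$. By (5.2.2) we can choose $l_1,\dots,l_j\in B_p$ successively so that $Pu_{l_i}$ is at distance at least $\mu/2$ from the span of $Pu_{l_1},\dots,Pu_{l_{i-1}}$. Put $\beta=1/(12jA)$ and consider the affine functions

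$$\ell_{l_0}+\sum_{i=1}^j\omega_i\ell_{l_i},\qquad0\le\omega_i\le\beta. \tag{5.2.4}$$

Each of them has three properties.

* It is at least $T_p/(2A)$ at $z_p$, by (5.1.1) and $T(B_p\cup B_{p+1})\le3T_p$.
* It is nonpositive at $z_{p'}$ for $p'\in\mathcal P$, $p'>p$. Indeed $p'\ge p+\tau+1$ and the blocks are nonempty, so condition 2 applies.
* It is at most $2D(W)$ at every marked point of $W$, since its coefficients have sum at most 2.

The projections on $V$ of the gradients of (5.2.4) fill a parallelepiped $\Omega_p$ of $j$-dimensional volume at least $(\beta\mu/2)^j$. All the $\Omega_p$ lie in the ball of radius 2 in $V$, whose volume is at most $4^j$. Put $\kappa=(\beta\mu/8)^j$. Integrating $\sum_{p\in\mathcal P}T_p\mathbf 1_{\Omega_p}$ over this ball, we find $v\in V$ with

$$\sum_{p\in\mathcal P,\ v\in\Omega_p}T_p\ge\frac{\kappa T}{4(\tau+1)}. \tag{5.2.5}$$

*Summation.* List the indices in (5.2.5) as $p_1<\dots<p_n$ and write $z^i=z_{p_i}$. Let $L_i$ be a function (5.2.4) for $p_i$ whose gradient projects to $v$. Each $\nabla L_i$ is within $2\lambda$ of $V$, so $|\nabla L_i-\nabla L_n|\le4\lambda$.

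The points $z^i$ belong to distinct links of $B_1\cup\dots\cup B_{q-1}$, in increasing order. Condition 1 therefore gives $\sum_{i<n}|z^i-z^{i+1}|\le3T$. Hence

$$\begin{aligned}
2D(W)\ge L_n(z^1)&=L_n(z^n)+\sum_{i<n}\nabla L_n\,(z^i-z^{i+1})\\
&\ge L_n(z^n)+\sum_{i<n}\bigl(L_i(z^i)-L_i(z^{i+1})\bigr)-12\lambda T\\
&\ge\frac{\kappa T}{8A(\tau+1)}-12\lambda T.
\end{aligned}$$

Choose $\lambda=\min\{\mu c/8,\ \kappa/(192A(\tau+1))\}$. Then $T\le32A(\tau+1)D(W)/\kappa$. This bound also holds when $T\le4AD(W)$, since $\kappa\le1$.

Finally, omit the links of $F_q\cup F_{q+1}$ (only $F_1$ if $q=0$) and apply (5.2.1) to these last blocks. The lemma follows with $N_j=2N$ and $\Lambda_j=32A(\tau+1)/\kappa+2\Lambda$. ∎

**5.3 THEOREM.** *There is $\Lambda=\Lambda(d,c,\tau)$ such that every nonempty finite interval $W$ of a chain satisfies*

$$T(W)\le\Lambda\Bigl(D(W)+\max_{k\in W}t_k+\sum_{k\in W}e_k\Bigr).$$

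*Proof.* For exact chains, take $j=d$ in Lemma 5.2. We reduce the general case to this one by adding a coordinate. Put $h_k=2\sum_{i\in W,\,i<k}e_i$ and

$$\tilde x_k=(x_k,h_k),\qquad\tilde t_k=t_k+2e_k/c,\qquad\tilde\ell_k(y,h)=\frac{\ell_k(y)+h_{k+1}-h}{\sqrt2}.$$

Let $\tilde w_k=(w_k,h_k)$ for a cut link, and $\tilde w_k=(w_k,h_k+2e_k/\theta)$ for a damped link with factor $\theta$.

Condition 1 is clear. Condition 2 holds because the marked points of later links have last coordinate at least $h_{k+1}$. For a cut link,

$$\sqrt2\,\tilde\ell_k(\tilde w_k)\ge ct_k+e_k\ge c\tilde t_k/2.$$

For a damped link, $\tilde x_{k+1}=\tilde x_k+\theta(\tilde w_k-\tilde x_k)$, $\tilde\ell_k(\tilde x_k)\ge0$, and

$$\sqrt2\,\nabla\tilde\ell_k\,(\tilde x_k-\tilde w_k)\ge ct_k+2e_k=c\tilde t_k.$$

We thus have an exact chain in $\mathbb R^{d+1}$ with constant $c/3$ and lag $\tau$. Since $\tilde D(W)\le D(W)+2\sum_We_k$, the exact case gives the result. ∎

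**5.4 COROLLARY.** *Let an infinite chain have bounded sizes and summable errors. Suppose that $S_0\supset S_1\supset\cdots$ are closed convex sets with a common point $z$, that $x_k,w_k\in S_k$, and that $\ell_k\le0$ on $S_{k+\tau}$ for all $k$. Then $\sum t_k<\infty$.*

*Proof.* Put $S=\bigcap S_k$ and $\delta=1/(2\Lambda)$. We claim that for some $n$,

$$\operatorname{dist}(y,S)\le\delta|y-z|+n\qquad\forall y\in S_n. \tag{5.4.1}$$

Otherwise choose, for each $n$, a point $y_n\in S_n$ violating this inequality. Then $|y_n-z|\to\infty$, and along a subsequence $(y_n-z)/|y_n-z|\to v$. By convexity and closedness, the ray from $z$ in the direction $v$ lies in every $S_k$. So $\operatorname{dist}(y_n,S)=o(|y_n-z|)$ along the subsequence, a contradiction.

Let $W$ be any finite interval beginning with link $n$. Its marked points lie in $S_n$ and within $T(W)$ of $x_n$. Every $\ell_l$ is nonpositive on $S$, so $\ell_l\le\operatorname{dist}(\cdot,S)$. Hence (5.4.1) gives

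$$D(W)\le\delta\bigl(|x_n-z|+T(W)\bigr)+n.$$

By Theorem 5.3, $T(W)\le T(W)/2+C$ with $C$ independent of $W$. ∎

## 6. Feasibility of the Algorithms

We return to problem (P). Hypothesis (H) is not used in this section.

**6.1 LEMMA.** *Let $Q\subset X$ be compact and $\gamma>0$. There is $\eta>0$ such that, whenever $x\in Q$, $\varepsilon\ge0$ and $|y_\varepsilon(x)|\ge\gamma$, every damped move satisfies*

$$f(x)-f(x^+)\ge\eta\,\nu_\varepsilon(x).$$

*Proof.* Let $G\ge\gamma$ bound all $|a_i|$, and all $|\nabla f_j|$ at points of $X$ within $\rho$ of $Q$. Choose $0<\delta\le\min\{\rho,1/(2G)\}$ so that $|\nabla f_j(y)-\nabla f_j(x)|\le\gamma/2$ for all $j$ whenever $x\in Q$, $y\in X$ and $|y-x|\le\delta$.

Write $\nu=\nu_\varepsilon(x)$ and let $0\le t\le\delta\nu$. Then

$$x-tu\in X,\qquad f(x-tu)\le f(x)-\gamma t/2. \tag{6.1.1}$$

For the indices in $I_\varepsilon(x)$ and $J_\varepsilon(x)$, the required inequalities follow from (3.1). The other indices have slack at least $\nu\ge2Gt$, while their functions change by at most $Gt$.

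It follows that $Gt^*\ge f(x)-f(w)\ge\gamma\delta\nu/2$. Thus $t=\theta_1\gamma\delta\nu/(2G)$ is at most both $\theta t^*$ and $\delta\nu$. By (4.1.1) and (6.1.1), we may take $\eta=\theta_1\gamma^2\delta/(4G)$. ∎

In particular, every damped move strictly decreases $f$.

**6.2 LEMMA.** *Let $\bar x\in X\setminus X^*$. There is $\gamma>0$ such that $|y_\varepsilon(x)|\ge\gamma$ whenever $x\in X$, $|x-\bar x|\le\gamma$ and $0\le\varepsilon\le\gamma$.*

*Proof.* Choose $\bar x+h\in X$ with $f(\bar x+h)<f(\bar x)$. Then $a_ih\le0$ for $i\in I_0(\bar x)$, and by (2.1), $\nabla f_j(\bar x)h<0$ for $j\in J_0(\bar x)$. For $x$ near $\bar x$ and small ε we have $I_\varepsilon(x)\subset I_0(\bar x)$ and $J_\varepsilon(x)\subset J_0(\bar x)$. By continuity of the gradients, $y_\varepsilon(x)h$ then stays below a negative constant. ∎

**6.3 LEMMA.** *Let $\bar x\in X\setminus X^*$. For each sufficiently small $\varepsilon>0$ there is a neighborhood $U$ of $\bar x$ such that, if $x_k\in U\cap X$, then $y_\varepsilon(x_k)\ne0$ and every corresponding damped move passes (4.3.1).*

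*Proof.* Take $\gamma$ from Lemma 6.2, and $\eta$ from Lemma 6.1 for $Q=\{x\in X\mid|x-\bar x|\le\gamma\}$. Put $\bar\nu=\nu_0(\bar x)$ and fix $0<\varepsilon\le\min\{\gamma,\bar\nu/4,\eta\bar\nu/4\}$. For $x_k$ close enough to $\bar x$,

$$I_\varepsilon(x_k)=I_0(\bar x),\qquad J_\varepsilon(x_k)=J_0(\bar x),\qquad\nu_\varepsilon(x_k)\ge\bar\nu/2.$$

The left side of (4.3.1) is then at least $\eta\bar\nu/2$. Moreover $E=v(\bar x-x_k)$, where $v$ is bounded by (3.1), and $|s|\ge\gamma$. So $E/|s|\le\eta\bar\nu/4$ near $\bar x$. ∎

**6.4 LEMMA.** *In either algorithm, each iteration halves ε only finitely often. If the generated sequence is infinite and convergent, its limit belongs to $X^*$.*

*Proof.* The first assertion holds for Algorithm A because $y_\varepsilon(x_k)=y_0(x_k)\ne0$ for small ε. For Algorithm B it is Lemma 6.3 with $\bar x=x_k$.

Suppose that $x_k\to\bar x\notin X^*$. Then $\Delta_k\to0$. In Algorithm B, Lemma 6.3 keeps $\varepsilon_k$ away from zero, which contradicts $\Delta_k\ge\varepsilon_k$. In Algorithm A, Lemma 6.2 shows that no $\varepsilon\le\min\{\gamma,\gamma^2/2\}$ is halved once $k$ is large. So $\varepsilon_k$ is eventually a constant $\varepsilon>0$, and $|s_k|>\sqrt\varepsilon$. Lemma 6.1 now keeps $\Delta_k$ away from zero, again a contradiction. ∎

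## 7. Convergence of the Algorithms

We turn the iterates into chains. For Algorithm B, each step is a link.

**7.1 LEMMA.** *There is $C=C(d,\theta_1,\theta_2)$ such that, if $(x_k)$ is generated by Algorithm B and $z$ lies in every $S_k$, then*

$$\sum_k\delta_k\le C\bigl(|x_0-z|+\rho+f(x_0)-f(z)\bigr).$$

*Proof.* Put

$$t_k=|w_k-x_k|,\qquad e_k=E_k/|s_k|,\qquad\ell_k(y)=u_k(y-x_k)-e_k.$$

By (4.3.1) and (3.2), $\ell_k\le0$ on $S_{k+1}$. This set contains $z$ and all $x_l,w_l$ with $l>k$. We obtain a chain of damped links with lag 1 and constant $\min\{\theta_1,1-\theta_2\}$. By (4.3.1), its errors have sum at most $F=f(x_0)-f(z)$.

Since $u_k(z-x_k)\le e_k\le F$ and $\delta_k\le t_k\le\rho$, the usual Fejér computation (compare [9]) gives

$$|x_{k+1}-z|^2=|x_k-z|^2+2\delta_ku_k(z-x_k)+\delta_k^2\le|x_k-z|^2+(2F+\rho)t_k.$$

Let $W$ be a finite initial interval and $T=T(W)$. Summing these inequalities and using $\ell_l(y)\le|y-z|$, we get

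$$D(W)\le|x_0-z|+\sqrt{(2F+\rho)T}+\rho.$$

Theorem 5.3 therefore yields

$$T\le\Lambda\bigl(|x_0-z|+2\rho+F\bigr)+\tfrac12\Lambda^2(2F+\rho)+\tfrac12T.$$

Subtract $T/2$ and let $W$ exhaust the chain. ∎

In Algorithm A a step may decrease $f$ by much less than $\varepsilon_k$, so (3.2) need not apply to the next iterate. This is why cut links and the lag were introduced. Call step $k$ *long* if $\delta_k|s_k|\ge2\varepsilon_k$, and *short* otherwise. Recall that $|s_k|^2>\varepsilon_k$.

**7.2 LEMMA.** *Assume (H) and put $\beta=\min\{1,1/(2L)\}$. Algorithm A satisfies*

$$\Delta_k\ge\beta\min\{\varepsilon_k,\ \delta_k|s_k|/2\}.$$

*Proof.* Drop the subscript $k$. For $0<t\le t^*$ and $p=x-tu$, we claim that

$$f(p)\le\max\Bigl\{f(x)-\varepsilon,\ \max_{j\in J_\varepsilon(x)}f_j(p)\Bigr\}. \tag{7.2.1}$$

Otherwise every $j\in J_0(p)$ satisfies $f_j(x)<f(x)-\varepsilon<f_j(p)$, so $\nabla f_j(p)(x-p)<0$ by (2.1). A small move from $p$ toward $x$ then strictly decreases $f$, contrary to (4.1.1).

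Take $t=\beta\min\{\delta,2\varepsilon/|s|\}$. Then $Lt\le\varepsilon/|s|\le|s|$. For $j\in J_\varepsilon(x)$, (3.1) gives

$$f_j(p)\le f(x)-t|s|+Lt^2/2\le f(x)-t|s|/2.$$

Since $t|s|/2\le\varepsilon$ and $t\le\delta$, the lemma follows from (7.2.1) and (4.1.1). ∎

**7.3 LEMMA.** *Assume (H). There is $M\ge1$ such that the following hold at every step of Algorithm A, with $R_k=\{y\in X\mid f(y)\le f(x_k)-M\varepsilon_k\}$.*

(i) *$u_k(y-x_k)\le M\varepsilon_k$ for $y\in R_k$.*

(ii) *$|y-x_k|\ge\varepsilon_k/|s_k|$ for $y\in R_k$.*

(iii) *If step $k$ is long, then $u_k(y-x_k)\le M\sqrt{\varepsilon_k}$ for $y\in S_{k+1}$.*

*Proof.* Hoffman's theorem [6] provides $H$, depending only on the $a_i$, such that the distance from any point $y$ to any nonempty set $\{p\mid a_ip\le b_i'\ \forall i\}$ is at most $H\max_i(a_iy-b_i')_+$. (Take $H=0$ if $m=0$.) Let $G$ bound the gradients on $S_0$, put $\Gamma=0$ in case (a) of (H), and set

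$$M=3+L+\Gamma+H+2GH.$$

Write $x,s,g,v,u,\varepsilon$ for the quantities of step $k$. Take $b_i'=a_ix$ for $i\in I_\varepsilon(x)$ and $b_i'=b_i$ otherwise. The resulting polyhedron lies in $X$ and contains $x$. Thus for each $y\in X$ there is $y'\in X$ with $|y-y'|\le H\varepsilon$ and $v(y'-x)\le0$. By (3.1),

$$v(y-x)\le2GH\varepsilon\qquad\forall y\in X. \tag{7.3.1}$$

(i) Let $y\in R_k$ and move along the segment from $y$ to $y'$. While we remain in $S_0$, the value of $f$ is at most $f(y)+GH\varepsilon\le f(x)-\varepsilon<f(x_0)$. By continuity the whole segment lies in $S_0$, and $f(y')\le f(x)-\varepsilon$. Then $g(y'-x)\le0$ by (3.2), so $u(y'-x)\le0$. Hence $u(y-x)\le H\varepsilon$.

(ii) Suppose that $y\in R_k$ and $|y-x|<\varepsilon/|s|$. Then $|y-x|^2<\varepsilon$, and (7.3.1) gives $g(y-x)\ge-\varepsilon-2GH\varepsilon$. Therefore

$$f(y)\ge\sum_j\mu_jf_j(y)\ge f(x)-\varepsilon+g(y-x)-L\varepsilon/2>f(x)-M\varepsilon,$$

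a contradiction.

(iii) Let $y\in S_{k+1}$. In case (a), Lemma 7.2 gives $\Delta_k\ge\varepsilon$, so $g(y-x)\le0$ by (3.2). In case (b), $f_j(y)-f_j(x)\le\varepsilon$ for $j\in J_\varepsilon(x)$, so $g(y-x)\le\Gamma\varepsilon$. Add (7.3.1) and divide by $|s|>\sqrt\varepsilon$. ∎

**7.4 LEMMA.** *Assume (H). If Algorithm A generates an infinite sequence and the sets $S_k$ have a common point, then $\sum\delta_k<\infty$.*

*Proof.* A *phase* is a maximal interval of steps with the same value ε of $\varepsilon_k$. Make each long step a link. Collect the short steps, in order, into *groups* of consecutive steps. Close a group as soon as its sum of $\delta_k|s_k|$ reaches $2\varepsilon$, or the next step is long, or the phase ends.

If some group is never closed, the remaining steps have total length at most $2\sqrt\varepsilon$, and we are done. Otherwise make each group a link. Its sum of $\delta_k|s_k|$ is less than $4\varepsilon$.

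Of two consecutive links in one phase, at least one is a long step or a group whose sum reaches $2\varepsilon$. By Lemma 7.2, the two together decrease $f$ by at least $\beta\varepsilon$.

Put $\tau=2\lceil M/\beta\rceil+1$. Call link $i$ *regular* if links $i,\dots,i+\tau-1$ belong to one phase. Let $S^{(i)}$ be the set $S_k$ for the first step $k$ of link $i$. After a regular link, the next $\tau-1$ links decrease $f$ by at least $M\varepsilon$. Hence

$$S^{(i+\tau)}\subset R_k\quad\text{for every step }k\text{ of a regular link }i. \tag{7.4.1}$$

We now assign the data of a chain, with $c=\min\{1/4,\theta_1,1-\theta_2\}$.

A long step $k$ becomes a damped link. Its marked points are $x_k$ and $w_k$, its size is $|w_k-x_k|$, and its affine function is $u_k(y-x_k)-e$. The error $e$ is $M\varepsilon_k$ if the link is regular, and $M\sqrt{\varepsilon_k}$ if not. By (7.4.1) and Lemma 7.3(i), (iii), this function is nonpositive on $S^{(i+\tau)}$.

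A group becomes a cut link. Let $k$ be a step of the group with least $|s_k|$. Take $x_k$ as the second marked point and $t=4\varepsilon/|s_k|$ as the size. This exceeds the total length of the group, and $t\le4\sqrt\varepsilon$. There are two cases.

* The group is regular. By Lemma 7.3(ii), $x_k$ is at distance at least $t/4$ from the nonempty closed convex set $R_k$. Separation gives an affine function with unit gradient that is nonpositive on $R_k$ and at least $t/4$ at $x_k$. The error is 0.
* The group is not regular. Separate $x_k$ from $S_{k+1}$ by an affine function with unit gradient that is nonnegative at $x_k$ and nonpositive on $S_{k+1}$. The error is $t$.

In both cases the function is nonpositive on $S^{(i+\tau)}$. The marked points of link $i$ lie in $S^{(i)}$, so we have a chain with lag $\tau$. Its sizes are at most $\max\{\rho,4\sqrt{\bar\varepsilon}\}$.

It remains to sum the errors. A regular long step has error at most $M\Delta_k/\beta$, and $\sum\Delta_k<\infty$ because the $S_k$ have a common point. Each phase has fewer than $\tau$ links that are not regular, each with error at most $(M+4)\sqrt\varepsilon$. Since ε is at least halved between phases, these errors are summable too. Corollary 5.4, applied with the sets $S^{(i)}$, completes the proof. ∎

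**7.5 THEOREM.** *Let $f_1,\dots,f_r$ be $C^1$ near the nonempty polyhedron $X$ and pseudoconvex on $X$. Let $\rho>0$ and $0<\theta_1\le\theta_2<1$. Algorithm B either stops at a minimizer of (P) or generates an infinite sequence with the following properties.*

(i) *$f(x_k)\downarrow f^*$.*

(ii) *If $X^*\ne\emptyset$, then $(x_k)$ converges to a point of $X^*$, and*

$$\sum_{k=0}^\infty|x_{k+1}-x_k|\le C\bigl(\operatorname{dist}(x_0,X^*)+\rho+f(x_0)-f^*\bigr), \tag{7.5.1}$$

*where $C$ depends only on $d,\theta_1,\theta_2$.*

(iii) *If $X^*=\emptyset$, then $|x_k|\to\infty$.*

*Proof.* The algorithm stops only when $y_0(x_k)=0$, that is, at a minimizer. Let the sequence be infinite.

Suppose that the $S_k$ have a common point. By Lemma 7.1 the sequence converges, and by Lemma 6.4 its limit is optimal. This gives (i). Every $z\in X^*$ lies in all $S_k$, so Lemma 7.1 also gives (7.5.1).

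Suppose that the $S_k$ have no common point. Then $X^*$ is empty, and each $z\in X$ satisfies $f(x_k)<f(z)$ for some $k$, which gives (i). A cluster point of $(x_k)$ would lie in all $S_k$. So there is none, and $|x_k|\to\infty$. ∎

**7.6 THEOREM.** *Assume (H) in addition to the hypotheses of Theorem 7.5. Then its conclusions hold for Algorithm A, with (7.5.1) replaced by $\sum_k|x_{k+1}-x_k|<\infty$.*

*Proof.* Repeat the preceding proof with Lemma 7.4 in place of Lemma 7.1. ∎

## 8. Examples

**8.1.** Neither theorem holds with $\theta_1=\theta_2=1$. Bolte and Pauwels [4] give a coercive convex $C^2$ function on $\mathbb R^2$ for which steepest descent with exact line search does not converge. Hypothesis (H) holds for this function. With $r=1$, $m=0$, $\theta=1$ and $\rho\ge\operatorname{diam}S_0$, both algorithms generate their sequence.

The next result shows that (H) cannot be omitted from Theorem 7.6. Thus damping alone does not give Theorem 7.5.

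**8.2 PROPOSITION.** *There are three $C^1$ pseudoconvex functions on $X=[-1,1]^3$ and a starting point for which Algorithm A, with $\theta_1=\theta_2=\bar\varepsilon=1/2$ and any $\rho\ge1$, generates a nonconvergent sequence.*

*Proof.* Write $x=(\xi,\eta,\zeta)$, describe $X$ with unit normals $a_i$, and put

$$h_1=\eta,\qquad h_2=\frac{|\xi|}{2+\zeta},\qquad h_3=\frac{|\xi|}{2-\zeta}.$$

We take $f_j=\Phi\circ h_j$, where $\Phi\in C^1(\mathbb R)$ vanishes on $(-\infty,0]$ and $\Phi'>0$ on $(0,\infty)$. Since $\Phi'(0)=0$, each $f_j$ is $C^1$ near $X$. It is also pseudoconvex on $X$. Indeed, points with $h_j\le0$ minimize it, and at the other points (2.3) applies to $h_j$. We construct the sequence first and $\Phi$ afterwards.

*One step.* Suppose that $x$ satisfies

$$0<\eta\le0.1,\qquad\eta/4\le|\xi|\le\eta,\qquad|\zeta|\le0.11. \tag{8.2.1}$$

Choose $j\in\{2,3\}$. Let $n=(\operatorname{sgn}\xi,0,\chi)$, where $\chi=-h_2(x)$ if $j=2$ and $\chi=h_3(x)$ if $j=3$. Then $n$ is a positive multiple of $\nabla h_j(x)$, and $\eta/9\le|\chi|\le0.6\eta$.

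Along the ray $x-tn$ in $X$, both $h_2$ and $h_3$ decrease to zero at $t=|\xi|$ and then increase strictly. For $t\le3\eta$ the last coordinate has absolute value below $0.13$, and at $t=3\eta$ we have $\max\{h_2,h_3\}\ge\eta$. So for each $\omega\in[0.9\eta,\eta)$ there is a unique $t\in(|\xi|,3\eta]$ at which $\max\{h_2,h_3\}=\omega$. It satisfies

$$1.6\eta\le t-|\xi|\le2\eta.$$

Put

$$p=n+\frac{\eta-\omega}{t}\,(0,1,0),\qquad w=x-tp.$$

On the ray from $x$ in the direction $-p$, we have $h_1>\omega$ before $w$ and $\max\{h_2,h_3\}>\omega$ after $w$. Therefore $w$ is the unique minimizer of $f$ on the feasible part of the ray, whatever $\Phi$ is chosen. Also $|w-x|<1$.

The midpoint $x'=(\xi',\eta',\zeta')$ of $x$ and $w$ satisfies

$$|\xi'|=t/2-|\xi|\in[0.3\eta,\,0.875\eta],\qquad\eta'=\frac{\eta+\omega}2\in[0.95\eta,\eta),$$

$$\eta^2/10\le|\zeta'-\zeta|\le\eta^2. \tag{8.2.2}$$

Here $\zeta'>\zeta$ if $j=2$, and $\zeta'<\zeta$ if $j=3$. The first two conditions in (8.2.1) are preserved. Moreover, $\zeta'$ and each $h_i(x')$ are strictly monotone functions of $\omega$.

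*The sequence.* Start from $x_0=(0.1,0.1,0.05)$. Use $j=2$ until $\zeta_k>0.1$, then $j=3$ until $\zeta_k<-0.1$, and continue alternately. By (8.2.2) this preserves $|\zeta_k|\le0.11$. At step $k$ choose $\omega$ so that

$$1-\frac1{20(k+1)}\le\frac{\eta_{k+1}}{\eta_k}\le1-\frac1{40(k+1)}.$$

Then $\eta_k\to0$ and $\sum\eta_k^2=\infty$. By (8.2.2), $\zeta_k$ passes both thresholds infinitely often, so $(x_k)$ does not converge.

By avoiding finitely many values of $\omega$ at each step, we arrange that $\zeta_{k+1}\ne0$ and that no $h_i(x_{k+1})$ equals a value of $h_1$, $h_2$ or $h_3$ at an earlier iterate. All the numbers $h_i(x_k)$ are then distinct. They are positive and tend to zero.

*The function $\Phi$.* Let $p_k$ be the vector $p$ of step $k$. The products $\nabla h_i(x_k)p_k$ are positive for $i=1,2,3$. Define $c_{ik}>0$ by

$$c_{ik}\nabla h_i(x_k)p_k=\gamma_k|p_k|^2,$$

with $\gamma_k>0$ so small that all $c_{ik}\le1/(k+1)$. The three vectors $c_{ik}\nabla h_i(x_k)$ lie in the plane $\{y\mid yp_k=\gamma_k|p_k|^2\}$, whose point of least norm is $s_k=\gamma_kp_k$. This point is a nonnegative combination of the three vectors. As it lies in the same plane, it is a convex combination of them. Hence $s_k$ is the point of least norm in their convex hull.

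Put $\beta_k=\tfrac12\min\{1,|s_0|^2,\dots,|s_k|^2\}$. Each interval $[\eta_{k+1},\eta_k]$ contains only finitely many of the numbers $h_i(x_l)$. Using narrow peaks at these numbers, choose $\Phi'$ positive and continuous on $(0,\infty)$ with

$$\Phi'(h_i(x_k))=c_{ik},\qquad\int_{\eta_{k+1}}^{\eta_k}\Phi'\le2^{-k-1}\beta_k.$$

On each such interval, keep $\Phi'$ no larger than the greatest value prescribed there. Then $\Phi'(t)\to0$ as $t\downarrow0$. Thus $\Phi$ has the required properties, and $f(x_k)=\Phi(\eta_k)\le\beta_k$.

*The algorithm.* Let $\beta_k\le\varepsilon\le1/2$. Then $I_\varepsilon(x_k)$ is empty. Since $0\le f_j(x_k)\le\beta_k$, we also have $J_\varepsilon(x_k)=\{1,2,3\}$. Hence $y_\varepsilon(x_k)=s_k$. Step 2 halves such an ε only if $\varepsilon\ge|s_k|^2$, so by induction ε stays at least $\beta_k$ throughout iteration $k$. Finally, $y_0(x_k)=\nabla f_1(x_k)\ne0$, so the algorithm never stops. It therefore generates the sequence $(x_k)$. ∎
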